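# One Forecast for Every Loss in Minimax Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the distribution of $(\mathbf X,Y)$ is known, the conditional distribution of $Y$ yields an optimal decision for every loss function. When it is only known to lie in a set $\Gamma$, can one probability forecast still serve every loss? We answer this question for the cross-moment sets of Farnia and Tse. For $k$ labels and moment slack $\epsilon$, we construct a forecaster whose Bayes decisions are within a factor $O_k(\log^{(k-1)/2}(1/\epsilon))$ of the minimax risk, simultaneously for all nonnegative losses. The exponent is optimal. Acting on a distribution in $\Gamma$, as a maximum entropy principle does, doubles the best possible exponent, and logistic regression can lose a factor of almost $1/\epsilon$. Our forecaster is computed by convex optimization and can be learned from $\tilde O_k(\epsilon^{-2})$ samples in any dimension. For arbitrary sets $\Gamma$ and bounded losses, we prove analogous upper and lower bounds that match up to a constant depending on $k$.

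## 1 Introduction

A model that predicts a label $Y\in\mathcal Y=\{1,\dots,k\}$ from features $\mathbf X\in\mathbb R^d$ is often trained before its use is known. One estimate of a patient's risk may inform decisions about screening, medication and surgery, each with different costs. If the estimate is the true conditional distribution, all of these decisions can be made optimally from it.

The minimax approach of Farnia and Tse [1] replaces the true distribution by a set of distributions around a reference $Q$, usually the empirical distribution:

$$\Gamma_\epsilon(Q)=\Bigl\{P:\ P_{\mathbf X}=Q_{\mathbf X},\ \ \bigl\|\mathbb E_P[\mathbf 1(Y=i)\mathbf X]-\mathbb E_Q[\mathbf 1(Y=i)\mathbf X]\bigr\|\le\epsilon\ \text{ for all } i<k\Bigr\}.\tag{1}$$

For a set $\Gamma$ and a loss $L$, the aim is to attain the minimax risk over randomized decision rules,

$$V_L=\inf_\psi\ \sup_{P\in\Gamma}\ \mathbb E_P[L(Y,\psi(\mathbf X))].\tag{2}$$

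Building on Grünwald and Dawid [2], Farnia and Tse solve (2) by maximizing the conditional entropy associated with $L$. Log loss gives logistic regression, and 0-1 loss gives the maximum entropy machine. Both the maximizing distribution and the fitted model depend on $L$. The related methods of [3, 4, 5] also start from a given loss.

We ask what is lost if the steps are taken in the opposite order:

1. The learner sees $\Gamma$ and publishes a probability forecast $f(\mathbf x)$.
2. A loss $L$ is revealed.
3. The decision maker plays a Bayes act $a_L(f(\mathbf x))$ for the forecast.

The resulting worst-case risk is

$$R_L(f)=\sup_{P\in\Gamma}\ \mathbb E_P[L(Y,a_L(f(\mathbf X)))],\tag{3}$$

and we want $R_L(f)/V_L$ to be small for all $L$ at once.

Exact results of this kind are known for special sets. For testing between two 2-alternating capacities, Huber and Strassen [6] find one likelihood ratio that gives minimax tests at all levels. Kiyani et al. [7] show that Bayes acts for a forecast are minimax when the constraints defining $\Gamma$ include the decision calibration of that forecast. The sets (1) need not have either structure.

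Other guarantees for many losses use different benchmarks. Omnipredictors [8, 9] compete additively with a hypothesis class under the distribution that generates the data. U-calibration [10, 11] concerns online regret. Painsky and Wornell [12] bound the divergences of smooth, convex, proper binary losses by that of the log loss. Closer in spirit to our question, Goel and Meyerson [13] find one point of a convex set that approximates all symmetric concave utilities within a logarithmic factor. We know of no earlier study of the best ratio of (3) to (2) for the sets (1) or for general $\Gamma$.

For $\|\mathbf X\|\le1$, fixed $k$ and $\epsilon\to0$, our results on the worst ratio over all empirical distributions and all losses are as follows.

| Forecast | Worst ratio $R_L(f)/V_L$ |
|---|---|
| Logistic regression, $k=2$ | at least $\epsilon^{-1+o(1)}$ |
| Conditional distribution of the best member of $\Gamma$ | $(\log 1/\epsilon)^{k-1+o(1)}$ |
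| Best forecaster | $(\log 1/\epsilon)^{(k-1)/2+o(1)}$ |

For binary labels, not knowing the loss therefore costs about $\sqrt{\log(1/\epsilon)}$. Achieving this requires a forecast that violates the moment constraints from which it was computed.

## 2 Two Examples

Both examples have two labels and one feature. We write $\eta(x)=P(Y=1\mid X=x)$.

### 2.1 Label Noise: One Forecast Suffices

Under $Q$, let $X$ be uniform on $\{-1,1\}$ and let $Y=1$ exactly when $X=1$. Then $\Gamma_\epsilon(Q)$ consists of the distributions that flip the label with total probability at most $\epsilon$. Suppose $\epsilon\le1/2$, and let $P^*$ flip it with probability $\epsilon$ at each point. Every $P\in\Gamma_\epsilon(Q)$ satisfies $P\le2P^*$. Hence, for every nonnegative loss,

$$R_L(P^*_{Y|X})\le2\inf_\psi\mathbb E_{P^*}[L(Y,\psi(X))]\le2V_L.$$

### 2.2 Cost-sensitive Loss: Logistic Regression Fails

Let $\epsilon=2^{-r}$ with $r\ge5$, and let $X$ be uniform on $\{1/r,1\}$. Put $\eta^*(x)=1/(1+2^{rx})$ and choose $Q$ so that $\mathbb E_Q[X\mathbf 1(Y=1)]=\mathbb E[X\eta^*(X)]-\epsilon$. By [1], the minimax rule for log loss is found by minimizing the convex function

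$$\mathbb E\log(1+e^{\alpha X})-\alpha\,\mathbb E_Q[X\mathbf 1(Y=1)]+\epsilon|\alpha|.$$

Its derivative vanishes at $\alpha=-r\log2$, so logistic regression forecasts $\eta^*$.

Now let missing $Y=1$ cost $1$, and let a false alarm cost $2\epsilon$. Always raising the alarm shows that $V_L\le2\epsilon$. At $x=1$ the forecast odds are $\epsilon$, so the Bayes act raises no alarm.

The distribution with $\eta(1/r)=0$ and $\eta(1)=\eta^*(1)+1/(3r)$ has the same cross-moment as $\eta^*$, so it lies in $\Gamma_\epsilon(Q)$. Under it the risk is at least $1/(6r)$. Therefore

$$\frac{R_L(\eta^*)}{V_L}\ge\frac1{12\,\epsilon\log_2(1/\epsilon)}.$$

## 3 Forecasting without the Loss Function

### 3.1 Forecasters, Bayes Acts, Worst-case Risk

A loss is a function $L:\mathcal Y\times\mathcal A\to[0,\infty]$, and we use the convention $0\cdot\infty=0$. We extend the generalized entropy of [1, 2] to all nonnegative vectors by

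$$H_L(\mathbf q)=\inf_{a\in\mathcal A}\sum_yq_yL(y,a).$$

This function is nondecreasing and positively homogeneous. We assume that the infimum is attained by a Bayes act $a_L(\mathbf q)$ whenever $\mathbf q$ has positive entries. This holds for all proper losses and all finite action sets.

A *forecaster* maps the feature space $\mathcal X$ to probability vectors with positive entries. All maps are measurable. Our upper and lower bounds hold however ties between Bayes acts are broken. For $g:\mathcal X\times\mathcal Y\to[0,\infty]$ and $\delta>0$, write

$$\|g\|_\Gamma=\sup_{P\in\Gamma}\mathbb E_P[g(\mathbf X,Y)],\qquad \tau(\delta)=k\log_2^{k-1}(8k/\delta).$$

### 3.2 A Forecaster for All Loss Functions

The proofs of all theorems are in the Appendix.

**Theorem 1.A (General sets).** *For every nonempty set $\Gamma$ and every $\delta\in(0,1]$, there is a deterministic forecaster $f$ such that, for all losses with values in $[0,1]$,*

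$$R_L(f)\le4k\sqrt{\tau(\delta)}\,(V_L+\delta).$$

**Theorem 1.B (Cross-moment sets).** *Let $\Gamma=\Gamma_\epsilon(Q)$, where $\|\mathbf X\|\le1$ and $\epsilon\in(0,1]$. There is a deterministic forecaster $f$ such that, for all nonnegative losses,*

$$R_L(f)\le8k\sqrt{\tau(\epsilon)}\,V_L.$$

One construction gives both versions. Fix an integer $D\ge1$ and consider the grid

$$\mathcal T=\bigl\{\mathbf t\in\{0,2^{-D+1},\dots,2^{-1},1\}^k:\ \max_yt_y=1\bigr\},\qquad T=|\mathcal T|\le k(D+1)^{k-1}.$$

Let $\hat{\mathbf t}$ denote $\mathbf t$ with its zeros replaced by $2^{-D}$. We say that $g\ge0$ *covers* $\mathbf w\in\mathbb R_+^{\mathcal T}$ if

$$\sum_yt_y\,g(\mathbf x,y)\ge w_{\mathbf t}\qquad\text{for all }\mathbf x\in\mathcal X,\ \mathbf t\in\mathcal T.$$

For example, the loss of any decision rule covers the vector of entropies $(H_L(\mathbf t))_{\mathbf t}$. Define the cost of covering $\mathbf w$ by

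$$N(\mathbf w)=2^{-D}\max_{\mathbf t}w_{\mathbf t}+\inf\{\|g\|_\Gamma:\ g\text{ covers }\mathbf w\}.\tag{4}$$

The forecaster is built in four steps, with ties resolved by the smallest index.

1. Find $\mathbf w^*$ maximizing $\prod_{\mathbf t}w_{\mathbf t}$ subject to $N(\mathbf w)\le1$. Choose a cover $g_*$ of $\mathbf w^*$ with $\|g_*\|_\Gamma\le1$.
2. For each unit vector $\mathbf e_{\mathbf t}\in\mathbb R^{\mathcal T}$, put $v_{\mathbf t}=N(\mathbf e_{\mathbf t})$. Choose a cover $g_{\mathbf t}$ of $\mathbf e_{\mathbf t}$ with $\|g_{\mathbf t}\|_\Gamma\le v_{\mathbf t}$.
3. Call $\mathbf t$ *shared* if $w^*_{\mathbf t}v_{\mathbf t}\ge T^{-1/2}$, and *individual* otherwise. Given $\mathbf x$, let $\sigma(\mathbf t)$ be the label $y$ that maximizes $t_yg_*(\mathbf x,y)$ if $\mathbf t$ is shared, or $t_yg_{\mathbf t}(\mathbf x,y)$ if $\mathbf t$ is individual.
4. Start from $\mathbf q=(1,\dots,1)$. While some label $y$ satisfies
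$$\rho_y(\mathbf q):=\min_{\mathbf t:\,\sigma(\mathbf t)=y}\ \max_j\frac{q_j\,t_y}{q_y\,\hat t_j}>2,$$
double $q_y$. Output $f(\mathbf x)=\mathbf q/\|\mathbf q\|_1$.

Step 4 finds a forecast at which the loss on every label is controlled by one of the covers, whatever the loss function is. The threshold in Step 3 balances the cost of the common cover against the total cost of the individual ones.

Three ideas come from elsewhere. Step 1 is the product maximization behind Lozanovskii's factorization [14] and proportional fairness. A square-root balance like that of Step 3 occurs in universal set cover [15]. Step 4 is an ascending-price procedure in the style of [16], and it takes the place of an appeal to Sperner's lemma.

### 3.3 Optimality of the Exponent

Below, $c_k>0$ depends only on $k$, and "small" means below a threshold depending only on $k$.

**Theorem 2.A (General sets).** *For every small $\delta$, there is a polytope $\Gamma$ of distributions on a finite space with the following property. For every forecaster $f$, even a randomized one, some loss with finitely many actions and values in $[0,1]$ satisfies*

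$$R_L(f)>c_k\log^{(k-1)/2}(1/\delta)\,(V_L+\delta).$$

**Theorem 2.B (Cross-moment sets).** *Take the Euclidean norm in (1). For every small $\epsilon$, there is an empirical distribution $Q$ with $\|\mathbf X\|_2\le1$ such that $\Gamma_\epsilon(Q)$ has the following property. For every forecaster $f$, even a randomized one, some bounded loss with finitely many actions satisfies*

$$R_L(f)>c_k\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{(k-1)/2}V_L.$$

Thus Theorem 1.A is sharp up to a constant depending on $k$. Theorem 1.B is sharp up to a power of $\log\log(1/\epsilon)$, a gap that we do not close.

The proof of Theorem 2.B applies to every $\ell_p$ norm. With the same $Q$, it also applies to every smaller slack, including zero. Under exact moment matching, the ratio therefore has no bound independent of $Q$.

## 4 Learning the Forecaster via Linear Models

For the sets (1), the covers are found by the same type of regularized problem as the rules of [1]. Let $\mathbf A$ range over $k\times d$ matrices whose last row is zero, and let $\|\cdot\|_*$ be the dual norm. Define

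$$F_{\mathbf w}(\mathbf z)=\max_{\mathbf t\in\mathcal T}\frac{w_{\mathbf t}+\mathbf t^\top\mathbf z}{\|\mathbf t\|_1},\qquad g_{\mathbf w,\mathbf A}(\mathbf x,y)=F_{\mathbf w}(\mathbf{Ax})-(\mathbf{Ax})_y,$$

$$J_Q(\mathbf w,\mathbf A)=\mathbb E_Q[g_{\mathbf w,\mathbf A}(\mathbf X,Y)]+\epsilon\sum_{i<k}\|\mathbf A_i\|_*.$$

**Theorem 3.** *In the setting of Theorem 1.B, $g_{\mathbf w,\mathbf A}$ covers $\mathbf w$ on all of $\mathbb R^d$, and $\|g_{\mathbf w,\mathbf A}\|_\Gamma\le J_Q(\mathbf w,\mathbf A)$. Moreover,*

$$N(\mathbf w)=2^{-D}\max_{\mathbf t}w_{\mathbf t}+\min_{\mathbf A}J_Q(\mathbf w,\mathbf A).$$

This adapts the duality of [1] to covers. Since $J_Q$ is jointly convex, Step 1 is one convex program with objective $\sum_{\mathbf t}\log w_{\mathbf t}$. Step 2 consists of $T$ further convex programs. The forecaster stores $T+1$ linear predictors, which is $O(\log(1/\epsilon))$ for binary labels.

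### 4.1 Generalization Bound for All Losses

Let $\hat P_n$ be the empirical distribution of $n$ independent samples from $\tilde P$. Let $\hat f_n$ be the forecaster for $\Gamma_\epsilon(\hat P_n)$, built with $D=\lceil\log_2(2k/\epsilon)\rceil$ and the minimizing covers of Theorem 3.

**Theorem 4.** *Take the Euclidean norm, and suppose that $\|\mathbf X\|_2\le1$, that $\epsilon,\gamma\in(0,1]$, and that*

$$\epsilon\sqrt n\ge14\,\tau(\epsilon)+6\sqrt{\log(2/\gamma)}.$$

*With probability at least $1-\gamma$, all nonnegative losses satisfy*

$$R_L(\hat f_n)\le18k\sqrt{\tau(\epsilon)}\,V_L,$$

*where both sides refer to the population set $\Gamma_\epsilon(\tilde P)$.*

For binary labels, a slack of order $(\log n)/\sqrt n$ thus gives one learned forecaster that is minimax within $O(\sqrt{\log n})$ for every loss.

## 5 Forecasts from inside the Distribution Set

A maximum entropy principle, whichever entropy it uses, selects some $P^*\in\Gamma$ and acts as if $P^*$ were true. The next theorem determines how well any such selection can do when the loss is unknown.

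**Theorem 5.** *In the setting of Theorem 1.B, if $Q$ has finite support, then some $P^*\in\Gamma_\epsilon(Q)$ satisfies*

$$R_L(P^*_{Y|\mathbf X})\le8k^2\,\tau(\epsilon)\,V_L$$

*for all nonnegative losses.*

*Conversely, take the Euclidean norm. For every small $\epsilon$, there is an empirical distribution $Q$ with $\|\mathbf X\|_2\le1$ and the following property. For every $P^*\in\Gamma_\epsilon(Q)$, there is a bounded loss with $k$ actions for which every Bayes decision rule for $P^*$ has worst-case risk greater than*

$$c_k\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{k-1}V_L.$$

The upper bound is a counterpart for decision rules of the logarithmic approximations in [13]. The lower bound shows that the square root in Theorem 1.B can be achieved only by leaving $\Gamma$. For $k=2$, the loss in the lower bound is an ordinary cost-sensitive classification loss.

## References

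[1] F. Farnia and D. Tse. A minimax approach to supervised learning. *NIPS*, 2016. arXiv:1606.02206.

[2] P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 2004.

[3] A. Balsubramani and Y. Freund. Optimal binary classifier aggregation for general losses. *NIPS*, 2016.

[4] R. Fathony, A. Liu, K. Asif and B. Ziebart. Adversarial multiclass classification: A risk minimization perspective. *NIPS*, 2016.

[5] S. Mazuelas, Y. Shen and A. Pérez. Generalized maximum entropy for supervised classification. arXiv:2007.05447.

[6] P. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1973.

[7] S. Kiyani, H. Hassani, G. Pappas and A. Roth. Robust decision making with partially calibrated forecasts. arXiv:2510.23471.

[8] P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.

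[9] P. Gopalan, L. Hu, M. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

[10] R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: Forecasting for an unknown agent. *COLT*, 2023.

[11] R. Frongillo, H. Luo, N. Mehta and J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527.

[12] A. Painsky and G. Wornell. On the universality of the logistic loss function. arXiv:1805.03804.

[13] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.

[14] G. Ya. Lozanovskii. On some Banach lattices. *Siberian Mathematical Journal*, 1969.

[15] L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *STOC*, 2005.

[16] G. Demange, D. Gale and M. Sotomayor. Multi-item auctions. *Journal of Political Economy*, 1986.

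[17] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 1941.

[18] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

## 6 Appendix

### 6.1 Proof of Theorem 1

#### 6.1.1 The construction is well defined

Covers can be added and scaled, so $N$ is subadditive and positively homogeneous. It is also nondecreasing. The constant function $\|\mathbf w\|_\infty$ covers $\mathbf w$, which gives

$$2^{-D}\|\mathbf w\|_\infty\le N(\mathbf w)\le2\|\mathbf w\|_\infty.$$

Hence $N$ is continuous, and $\{N\le1\}$ is a compact convex set containing a positive vector. The maximizer $\mathbf w^*$ therefore exists and is positive. The covers in Steps 1 and 2 exist because $N(\mathbf w)$ strictly exceeds the infimum in (4) when $\mathbf w\ne0$.

Every $\mathbf h\in\mathbb R_+^{\mathcal T}$ satisfies

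$$\max_{\mathbf t}h_{\mathbf t}v_{\mathbf t}\le N(\mathbf h),\qquad\sum_{\mathbf t}\frac{h_{\mathbf t}}{w^*_{\mathbf t}}\le T\,N(\mathbf h).\tag{5}$$

The first inequality follows from monotonicity. The second holds because the derivative of $\sum_{\mathbf t}\log w_{\mathbf t}$ at $\mathbf w^*$, in the direction $\mathbf h/N(\mathbf h)-\mathbf w^*$, is nonpositive.

By the covering property, the label $y=\sigma(\mathbf t)$ satisfies

$$t_yg_*(\mathbf x,y)\ge w^*_{\mathbf t}/k\ \text{ if }\mathbf t\text{ is shared},\qquad t_yg_{\mathbf t}(\mathbf x,y)\ge1/k\ \text{ if }\mathbf t\text{ is individual}.\tag{6}$$

In particular, $t_{\sigma(\mathbf t)}>0$. The $y$th unit vector of $\mathbb R^k$ therefore receives label $y$, so the minimum defining $\rho_y$ is over a nonempty set.

**Lemma 1.** *Step 4 stops after fewer than $kD$ doublings. At termination, for each $y$ there is a $\mathbf t$ with $\sigma(\mathbf t)=y$ and $\mathbf q/q_y\le2\hat{\mathbf t}/t_y$ coordinatewise.*

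*Proof.* Doubling $q_y$ reduces $\rho_y$ by at most a factor of two, and it does not reduce any other $\rho_j$. So once $q_y$ has been doubled, $\rho_y>1$ at all later times.

At any time, form $\mathbf t\in\mathcal T$ from $\mathbf q/\|\mathbf q\|_\infty$ by setting the entries that are at most $2^{-D}$ to zero. Let $y=\sigma(\mathbf t)$. Then

$$\mathbf q/\|\mathbf q\|_\infty\le\hat{\mathbf t},\qquad q_y/\|\mathbf q\|_\infty=t_y>2^{-D}.$$

It follows that $\rho_y(\mathbf q)\le1$. Hence $q_y$ has never been doubled, so $q_y=1$ and $\|\mathbf q\|_\infty<2^D$. This bounds the number of doublings. The second claim restates the stopping condition. ∎

#### 6.1.2 Bounding the risk

Fix a loss and put $h_{\mathbf t}=H_L(\hat{\mathbf t})$. Section 6.1.3 shows that these numbers are finite in the cases we need. Fix $\mathbf x$ and $y$, and take $\mathbf q$ and $\mathbf t$ from Lemma 1. Since the loss is nonnegative,

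$$L(y,a_L(f(\mathbf x)))\le H_L(\mathbf q)/q_y\le2h_{\mathbf t}/t_y.$$

If $\mathbf t$ is shared, then (5) and (6) give

$$\frac{h_{\mathbf t}}{t_y}\le\frac{kh_{\mathbf t}}{w^*_{\mathbf t}}g_*(\mathbf x,y)\le k\sqrt T\,h_{\mathbf t}v_{\mathbf t}\,g_*(\mathbf x,y)\le k\sqrt T\,N(\mathbf h)\,g_*(\mathbf x,y).$$

If $\mathbf t$ is individual, then (6) gives $h_{\mathbf t}/t_y\le kh_{\mathbf t}g_{\mathbf t}(\mathbf x,y)$. Thus, for all $\mathbf x$ and $y$,

$$L(y,a_L(f(\mathbf x)))\le2k\Bigl[\sqrt T\,N(\mathbf h)\,g_*(\mathbf x,y)+\sum_{\mathbf t\text{ individual}}h_{\mathbf t}\,g_{\mathbf t}(\mathbf x,y)\Bigr].\tag{7}$$

The definition of individual points and (5) also give

$$\sum_{\mathbf t\text{ individual}}h_{\mathbf t}v_{\mathbf t}\le\frac1{\sqrt T}\sum_{\mathbf t}\frac{h_{\mathbf t}}{w^*_{\mathbf t}}\le\sqrt T\,N(\mathbf h).\tag{8}$$

Applying $\|\cdot\|_\Gamma$ to (7), we obtain

$$R_L(f)\le4k\sqrt T\,N(\mathbf h).\tag{9}$$

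#### 6.1.3 Comparison with the minimax risk

Let $\psi$ be any rule, with worst-case risk $r$. Write $L(y,\psi(\mathbf x))$ for its loss averaged over its randomization, and put $S(\mathbf x)=\sum_jL(j,\psi(\mathbf x))$.

Since $\|\mathbf t\|_1\ge1$ and $\hat{\mathbf t}\le\mathbf t+2^{-D}\mathbf 1$, the function $L(y,\psi(\mathbf x))+2^{-D}S(\mathbf x)$ covers $\mathbf h$. Also $h_{\mathbf t}\le S(\mathbf x)$ for all $\mathbf t$ and $\mathbf x$. So if $\|S\|_\Gamma<\infty$, then $\mathbf h$ is finite and

$$N(\mathbf h)\le r+2^{1-D}\|S\|_\Gamma.\tag{10}$$

**General sets.** Here $S\le k$. Take $D=\lceil\log_2(2k/\delta)\rceil$, so that $T\le\tau(\delta)$. The infimum of (10) over $\psi$ gives $N(\mathbf h)\le V_L+\delta$, and (9) proves Theorem 1.A.

**Cross-moment sets.** We may assume $V_L<\infty$. Let $\mathcal U$ be uniform on $\mathcal Y$ and put

$$P_0=(1-\epsilon)Q+\epsilon\,Q_{\mathbf X}\times\mathcal U.\tag{11}$$

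The $i$th cross-moment of $P_0$ differs from that of $Q$ by $\epsilon\,\mathbb E_Q[(1/k-\mathbf 1(Y=i))\mathbf X]$. Hence $P_0\in\Gamma$. All members of $\Gamma$ have the same marginal, so

$$\|S\|_\Gamma=\mathbb E_Q[S(\mathbf X)]\le\frac k\epsilon\,\mathbb E_{P_0}[L(Y,\psi(\mathbf X))]\le\frac{kr}\epsilon.$$

Take $D=\lceil\log_2(2k/\epsilon)\rceil$. Then $T\le\tau(\epsilon)$, and (10) gives

$$N(\mathbf h)\le2V_L.\tag{12}$$

Together with (9), this proves Theorem 1.B. ∎

### 6.2 Proof of Theorem 2

Both constructions use losses of the form

$$L(y,\mathbf a)=\sum_uc_u(y)\,\mathbf 1(a_u=y),\qquad a_u\in\mathcal Y.$$

Each component of the action names a label and pays if that label occurs. An action is Bayes for $\mathbf q$ exactly when each $a_u$ minimizes $q_yc_u(y)$ over $y$.

#### 6.2.1 General sets

**The points.** We use a quadratic construction similar to the Sidon sets of [17]. Let $p$ be prime, and let $\mathbb F$ be the field with $K=p^{k-1}$ elements. Let $\iota:\mathbb F\to\{0,\dots,p-1\}^{k-1}$ give coordinates in a basis over $\mathbb F_p$.

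The space $\mathcal X$ consists of the two-element subsets of $\mathbb F$ and one extra point $\bot$. For $x=\{i,j\}$, let $\mathbf u(x)\in\mathbb Z^k$ have coordinate sum zero and first $k-1$ coordinates

$$2p\,\iota(i+j)+\iota(ij).$$

For an integer vector $\mathbf u$ with sum zero, put $\omega(\mathbf u)=\min_y2^{u_y}$. Then $\omega(\mathbf u)\le2^{-\|\mathbf u\|_\infty/(k-1)}$, so $\omega$ is summable over all such vectors. We claim that, for all $i,j\in\mathbb F$,

$$\sum_{x\ni i}\ \sum_{x'\ni j,\ x'\ne x}\omega(\mathbf u(x')-\mathbf u(x))\le C_k,\tag{13}$$

where $C_k$ does not depend on $p$.

To see this, write $x=\{i,b-i\}$ and $x'=\{j,b'-j\}$. If $b\ne b'$, then $\|\mathbf u(x')-\mathbf u(x)\|_\infty>p$. These terms sum to at most $K^22^{-p/(k-1)}$, which is bounded in $p$.

If $b=b'$, then $i\ne j$. Modulo $p$, the first $k-1$ coordinates of $\mathbf u(x')-\mathbf u(x)$ represent the field element

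$$j(b-j)-i(b-i)=(j-i)(b-i-j).$$

Different values of $b$ therefore give different vectors, and these terms sum to at most $\sum_{\mathbf u}\omega(\mathbf u)$. This proves (13).

**The distributions and losses.** Let $s_y(x)$ be proportional to $2^{u_y(x)}$, normalized so that $\sum_{x,y}s_y(x)=1$. For each pair $x=\{i,j\}$, assign the labels $1$ and $2$ to its two elements in either order, and call them $\chi(x,i)$ and $\chi(x,j)$.

Let $P_j$ put mass $s_y(x)$ on each $(x,y)$ with $x\ni j$ and $y\ne\chi(x,j)$, and put its remaining mass on $(\bot,1)$. Let $\Gamma$ be the convex hull of the $P_j$, and define

$$L_i(y,\mathbf a)=\sum_{x\ni i}\frac{1+\mathbf 1(y=\chi(x,i))}{s_y(x)}\,\mathbf 1(a_x=y).$$

**The minimax risk is small.** Consider the following rule for $L_i$. At $\bot$, it sets every $a_x=2$. At a pair $x'$, it sets $a_x=\chi(x,i)$ if $x=x'$, and otherwise takes $a_x$ minimizing $s_y(x')/s_y(x)$.

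Under $P_j$, the terms with $x\ne x'$ cost at most $2C_k$ by (13). The terms with $x=x'$ cost nothing if $j=i$. If $j\ne i$, only $x=\{i,j\}$ contributes, at cost $2$. Hence $V_{L_i}\le2C_k+2$.

**Every forecaster has large risk.** Fix $x=\{i,j\}$ with $\chi(x,i)=1$, and let $\mathbf q$ be a forecast at $x$.

- A Bayes act for $L_i$ has $a_x=1$ only if $2q_1/s_1(x)\le q_2/s_2(x)$.
- A Bayes act for $L_j$ has $a_x=2$ only if $2q_2/s_2(x)\le q_1/s_1(x)$.

Since $\mathbf q$ is positive, these conditions cannot both hold. So for some $l\in\{i,j\}$, the Bayes act for $L_l$ has $a_x\ne\chi(x,l)$. This contributes $1$ to its risk under $P_l$.

Sum over $x$ and average over any randomness of $f$. We get $\sum_iR_{L_i}(f)\ge\binom K2$, so some $i$ has $R_{L_i}(f)\ge(K-1)/2$.

**Choice of $p$.** Since $|u_y(x)|\le2kp^2$, all the losses are bounded by $B=2^{C'_kp^2}$ for a constant $C'_k$. Take the largest prime $p$ with $B\le1/\delta$. By Bertrand's postulate, $p=\Omega_k(\sqrt{\log(1/\delta)})$. The loss $L=L_i/B$ then satisfies

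$$\frac{R_L(f)}{V_L+\delta}\ge\frac{p^{k-1}-1}{2(2C_k+3)}.$$

This proves Theorem 2.A. ∎

#### 6.2.2 Realizing constraints by cross-moments

**Lemma 2.** *Let $\mu$ be a positive probability distribution on a finite set $\mathcal Z$. Let $\Phi\ge1$ and $\beta\in(0,1/2]$. Consider $d_0$ constraints*

$$\sum_z\phi_r(z)\,\pi(z,y_r)\le1,\qquad 0\le\phi_r\le\Phi,\quad y_r<k.\tag{14}$$

*Put $d=d_0+|\mathcal Z|$ and $\lambda=\beta/(kd\Phi)$. There are an embedding of $\mathcal Z$ in $\mathbb R^d$ and a distribution $Q$, with $\|\mathbf X\|_1\le1$ and $Q_{\mathbf X}(z)=Q(z,k)=(1-\beta)\mu(z)$, such that the following hold for all $0\le\epsilon\le\lambda$.*

*(i) Every $P\in\Gamma_\epsilon(Q)$ satisfies (14) with right-hand side $2$.*

*(ii) Every array $\pi\ge0$ on $\mathcal Z\times\{1,\dots,k-1\}$ that satisfies (14) and $\sum_y\pi(z,y)\le\mu(z)/2$ is the restriction of some $P\in\Gamma_\epsilon(Q)$.*

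*Proof.* For each $z$, add the redundant constraint $\pi(z,1)\le1$. There are now $d$ constraints. The map $z\mapsto\lambda(\phi_r(z))_{r\le d}$ is injective, and its values have $\ell_1$ norm less than $1$.

Give each unit vector $\mathbf e_r\in\mathbb R^d$ mass $\beta/d$. For $y<k$, set $Q(\mathbf e_r,y)=\lambda b_{r,y}$, where $b_{r,y_r}=1$ and $b_{r,y}=\Phi$ otherwise. These masses sum to less than $\lambda k\Phi=\beta/d$, and the remainder goes to label $k$.

For (i), coordinate $r$ of the moment constraint for label $y_r$ gives

$$\lambda\sum_z\phi_r(z)P(z,y_r)+P(\mathbf e_r,y_r)\le\lambda+\epsilon\le2\lambda.$$

For (ii), set

$$P(\mathbf e_r,y)=\lambda\Bigl(b_{r,y}-\sum_z\phi_r(z)\pi(z,y)\Bigr)\ge0\qquad(y<k),$$

and give the remaining mass at every point to label $k$. All cross-moments in (1) then equal those of $Q$. ∎

We apply Lemma 2 twice, with the same parameters. For a large integer $m$, put

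$$K=m^{k-1},\qquad M=8kK^2,\qquad\Phi=M^{km},\qquad\beta=1/(K\Phi).$$

For $u$ in a set $U\subseteq\{1,\dots,m\}^{k-1}$, define

$$s^u_k=c\,M^{-(u_1+\dots+u_{k-1})},\qquad s^u_y=c\,M^{u_y-km-1}\quad(y<k).$$

Here $c$ is chosen so that $\sum_{u\in U}s^u_k=1$, which forces $c\ge1$. All these numbers lie in $[1/\Phi,1]$, and

$$s^u_y\le s^u_k/M\quad(y<k),\qquad\min_{y\le k}\,s^{u'}_y/s^u_y\le1/M\quad(u'\ne u).\tag{15}$$

The second inequality holds because the exponents of $M$ in the $k$ ratios are integers that sum to zero and are not all zero.

The losses below are at most $K\Phi$, so points outside $\mathcal Z$ contribute at most $1$ to any risk. Both applications have $d=O_k(K^2)$, so $\log(1/\lambda)=O_k(m\log m)$. We can therefore ensure $\epsilon\le\lambda$ with

$$m=\Omega_k\bigl(\log(1/\epsilon)/\log\log(1/\epsilon)\bigr).\tag{16}$$

All masses are rational, so $Q$ is an empirical distribution.

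#### 6.2.3 Cross-moment sets

Choose a prime $p\in[\sqrt K/2,\sqrt K]$. Take $|U|=p^2$ and identify $U$ with the affine plane $\mathbb F_p^2$. Number the $p+1$ directions from $0$ to $p$, and let $\nu(\ell)$ be the direction of a line $\ell$.

Let $\mathcal Z=\{(u,\ell):u\in\ell\}$ and $\mu(u,\ell)=s^u_k/(p+1)$. Apply Lemma 2 to the constraints

$$\sum_{\ell\ni u}\frac{\pi((u,\ell),y)}{s^u_y}\le1\quad\text{for all }u\text{ and }y<k,\tag{17}$$

$$\sum_{u\in\ell}\ \sum_{\ell'\ni u,\ \ell'\ne\ell}\frac{\pi((u,\ell'),1)}{s^u_1}\le1\quad\text{for all }\ell.\tag{18}$$

For each line, define

$$L_\ell(y,\mathbf a)=\Bigl(1+\frac{\nu(\ell)}p\mathbf 1(y=k)\Bigr)\sum_{u\in\ell}\frac{\mathbf 1(a_u=y)}{s^u_y}.$$

This loss is at most $2p\Phi\le K\Phi$.

**The minimax risk is small.** On observing $(u',\ell')$, choose the component $a_u$ as follows. The stated bounds are totals over all components and observations, under any $P\in\Gamma_\epsilon(Q)$.

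- If $u\ne u'$, minimize $s^{u'}_y/s^u_y$. By (17) and Lemma 2(i), the points with first coordinate $u'$ carry mass at most $2s^{u'}_y$ on label $y<k$. On label $k$ they carry at most $s^{u'}_k$. By (15), these terms cost at most $4p^3/M\le1$.
- If $u=u'$ and $\ell'=\ell$, take $a_u=k$. These terms cost at most $2p/(p+1)\le2$.
- If $u=u'$ and $\ell'\ne\ell$, take $a_u=1$. These terms cost at most $2$, by (18) and Lemma 2(i).

Adding the points outside $\mathcal Z$ gives $V_{L_\ell}\le6$.

**Every forecaster has large risk.** Let $\xi(u,\ell)$ be the probability that the Bayes act for $L_\ell$ at the forecast $f(u,\ell)$ has $a_u=k$.

Suppose first that $\sum_{u\in\ell}\xi(u,\ell)\le p/2$ for some line $\ell$. Set $\pi((u,\ell),y)=s^u_y$ for $u\in\ell$ and $y<k$, and set $\pi=0$ elsewhere. This array satisfies (17). It satisfies (18) because distinct lines share at most one point, and it satisfies the mass condition of Lemma 2(ii) by (15). Under the resulting distribution, the risk for $L_\ell$ is at least

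$$\sum_{u\in\ell}(1-\xi(u,\ell))\ge p/2.$$

Otherwise, every line has $\sum_{u\in\ell}\xi(u,\ell)>p/2$. Suppose that $a_u=k$ is optimal for $L_\ell$ at a positive forecast. Then it is uniquely optimal for each of the $\nu(\ell)$ lines through $u$ with a smaller direction number. Under $Q$, this choice at the point $(u,\ell)$ costs each of those lines at least $1/(2p+2)$. Hence

$$\sum_{\ell'}R_{L_{\ell'}}(f)\ge\sum_\ell\sum_{u\in\ell}\frac{\xi(u,\ell)\,\nu(\ell)}{2p+2}\ge\frac p{4(p+1)}\sum_\ell\nu(\ell).$$

The average of $\nu(\ell)$ over all lines is $p/2$. So some line has risk at least $p^2/(8p+8)\ge p/12$.

In both cases, some loss has $R_L(f)\ge p/12$ and $V_L\le6$. Since $p\ge m^{(k-1)/2}/2$, equation (16) proves Theorem 2.B. ∎

### 6.3 Proof of Theorem 3

The unit vectors of $\mathbb R^k$ belong to $\mathcal T$, so $F_{\mathbf w}(\mathbf z)\ge\max_yz_y$ and $g_{\mathbf w,\mathbf A}\ge0$. This function covers $\mathbf w$ because

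$$\sum_yt_y\,g_{\mathbf w,\mathbf A}(\mathbf x,y)=\|\mathbf t\|_1F_{\mathbf w}(\mathbf{Ax})-\mathbf t^\top\mathbf{Ax}\ge w_{\mathbf t}.$$

The mean of $F_{\mathbf w}(\mathbf{AX})$ is constant over $\Gamma$. By (1), the mean of $(\mathbf{AX})_Y$ differs from its value under $Q$ by at most $\epsilon\sum_i\|\mathbf A_i\|_*$. Thus $\|g_{\mathbf w,\mathbf A}\|_\Gamma\le J_Q(\mathbf w,\mathbf A)$.

Conversely, let $g$ cover $\mathbf w$. Truncation at $2^D\|\mathbf w\|_\infty$ preserves the covering property, so we may assume that $g$ is bounded. The moment constraints are convex and finite-dimensional, and $Q$ satisfies them strictly. Lagrangian duality, as used in the proof of [1, Theorem 3], therefore gives

$$\|g\|_\Gamma=\min_{\mathbf A}\ \mathbb E_Q\Bigl[\max_y\bigl(g(\mathbf X,y)+(\mathbf{AX})_y\bigr)-(\mathbf{AX})_Y\Bigr]+\epsilon\sum_i\|\mathbf A_i\|_*.$$

A maximum over $y$ is at least the average with weights $\mathbf t/\|\mathbf t\|_1$. Hence $\max_y(g(\mathbf x,y)+z_y)\ge F_{\mathbf w}(\mathbf z)$, and $\|g\|_\Gamma\ge\inf_{\mathbf A}J_Q(\mathbf w,\mathbf A)$. The infimum is attained because $J_Q$ is continuous and at least $\epsilon\sum_i\|\mathbf A_i\|_*$. ∎

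### 6.4 Proof of Theorem 4

We first show that, with probability at least $1-\gamma$,

$$|J_{\hat P_n}(\mathbf w,\mathbf A)-J_{\tilde P}(\mathbf w,\mathbf A)|\le\frac\epsilon2\sum_i\|\mathbf A_i\|_2\qquad\text{for all }\mathbf w,\mathbf A.\tag{19}$$

We use three standard facts about the Rademacher complexity $\mathfrak R_n$ [18].

- Linear functions of Euclidean norm at most $1$ on the unit ball have $\mathfrak R_n\le1/\sqrt n$.
- The complexity of pointwise maxima of functions from several classes is at most the sum of the complexities of those classes.
- For a class with values in $[-2,2]$, with probability at least $1-\gamma$, all empirical means are within $2\mathfrak R_n+4\sqrt{\log(2/\gamma)/(2n)}$ of their expectations.

Inequality (19) is trivial for $\mathbf A=0$. By joint homogeneity, we may assume $\sum_i\|\mathbf A_i\|_2=1$. Then

$$F_{\mathbf w}(\mathbf{Ax})-F_{\mathbf w}(\mathbf 0)=\max_{\mathbf t}\,(c_{\mathbf t}+\mathbf b_{\mathbf t}^\top\mathbf x),\qquad\max_{\mathbf t}c_{\mathbf t}=0,\quad\|\mathbf b_{\mathbf t}\|_2\le1.$$

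On the unit ball this function lies in $[-1,1]$. It is unchanged if every $c_{\mathbf t}<-2$ is raised to $-2$. The class of such functions therefore has complexity at most $3T/\sqrt n$.

The term $(\mathbf{Ax})_y=\langle\mathbf A,\mathbf e_y\mathbf x^\top\rangle$ lies in $[-1,1]$ and adds complexity at most $1/\sqrt n$. With probability at least $1-\gamma$, the deviation in (19) is thus at most

$$\frac{6T+2+\sqrt{8\log(2/\gamma)}}{\sqrt n}\le\frac\epsilon2,$$

where we used $2\le T\le\tau(\epsilon)$ and the hypothesis on $n$. This proves (19).

Both objectives are at least $\epsilon\sum_i\|\mathbf A_i\|_2$, so by (19) each is at most $3/2$ times the other. Let $\hat N$ and $\tilde N$ denote (4) for the empirical and population sets. Theorem 3 and (12) give

$$\|g_*\|_{\Gamma_\epsilon(\tilde P)}\le\tfrac32,\qquad\|g_{\mathbf t}\|_{\Gamma_\epsilon(\tilde P)}\le\tfrac32v_{\mathbf t},\qquad\hat N(\mathbf h)\le\tfrac32\tilde N(\mathbf h)\le3V_L.$$

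The fitted covers are valid at every $\mathbf x$, so (7) and (8) hold for $\hat f_n$ with $N=\hat N$. Taking worst-case expectations over $\Gamma_\epsilon(\tilde P)$ gives

$$R_L(\hat f_n)\le6k\sqrt T\,\hat N(\mathbf h)\le18k\sqrt{\tau(\epsilon)}\,V_L.\qquad∎$$

### 6.5 Proof of Theorem 5

#### 6.5.1 Upper bound

Take $D=\lceil\log_2(2k/\epsilon)\rceil$, and restrict $\mathbf x$ to the support of $Q_{\mathbf X}$. For positive vectors and distributions, define

$$G_{\mathbf t}(\mathbf q)=\Bigl(\sum_y\hat t_y/q_y\Bigr)^{-1},\qquad G_{\mathbf t}(P)=\sum_{\mathbf x}G_{\mathbf t}(P(\mathbf x,\cdot)).$$

These functions are smooth, increasing and homogeneous of degree one.

With $P_0$ as in (11), let $P^*$ maximize $\sum_{\mathbf t}\log G_{\mathbf t}(P)$ over the compact convex set $\frac12(P_0+\Gamma)\subseteq\Gamma$. All conditional probabilities in this set are at least $\epsilon/(2k)\ge2^{-D}$.

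Fix $P\in\Gamma$ and apply first-order optimality in the direction of $(P_0+P)/2$. Euler's identity and the nonnegativity of the gradients give

$$\sum_{\mathbf t}\frac{\langle\nabla G_{\mathbf t}(P^*),P\rangle}{G_{\mathbf t}(P^*)}\le2T.\tag{20}$$

Fix a loss and put $h_{\mathbf t}=H_L(\hat{\mathbf t})$. Since $\mathbf q\ge G_{\mathbf t}(\mathbf q)\hat{\mathbf t}$ for every positive $\mathbf q$,

$$h_{\mathbf t}\,G_{\mathbf t}(P^*)\le\sum_{\mathbf x}H_L(P^*(\mathbf x,\cdot))\le V_L.\tag{21}$$

Given $\mathbf x$, let $\mathbf q$ be $P^*(\mathbf x,\cdot)$ scaled to have largest entry $1$. Rounding its entries up to powers of two gives a $\mathbf t\in\mathcal T$ with $\mathbf q\le\hat{\mathbf t}\le2\mathbf q$. For this $\mathbf t$,

$$\partial_yG_{\mathbf t}(\mathbf q)=G_{\mathbf t}(\mathbf q)^2\,\hat t_y/q_y^2\ge1/(4k^2q_y).$$

The loss of the Bayes act on label $y$ is therefore at most $h_{\mathbf t}/q_y\le4k^2h_{\mathbf t}\,\partial_yG_{\mathbf t}(\mathbf q)$. Gradients are unchanged by scaling $\mathbf q$, so the risk under $P$ is at most

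$$4k^2\sum_{\mathbf t}h_{\mathbf t}\langle\nabla G_{\mathbf t}(P^*),P\rangle\le8k^2\,T\,V_L,$$

by (20) and (21). ∎

#### 6.5.2 Lower bound

Use Section 6.2.2 with $\mathcal Z=U=\{1,\dots,m\}^{k-1}$, $\mu(u)=s^u_k$, and the constraints

$$\sum_u\pi(u,y)/s^u_y\le1\qquad(y<k).$$

Let $P^*\in\Gamma_\epsilon(Q)$. By Lemma 2(i), some $u$ has $P^*(u,1)\le2s^u_1/K$. By Lemma 2(i) and (15), it also has

$$P^*(u,k)\ge s^u_k/2-2(k-1)s^u_k/M\ge s^u_k/4.$$

For actions $a\in\mathcal Y$, define $L(y,a)=b_y\mathbf 1(a=y)$, where $b_k=1/s^u_k$ and $b_y=K/(9s^u_y)$ for $y<k$. Then

$$b_1P^*(u,1)\le2/9<1/4\le b_kP^*(u,k),$$

so a Bayes rule for $P^*$ never plays $k$ at $u$. By Lemma 2(ii), some $P\in\Gamma_\epsilon(Q)$ has $P(u,y)=s^u_y$ for all $y<k$. Under this $P$, the rule has risk at least $K/9$.

Now consider the rule that plays $k$ at $u$ and minimizes $s^{u'}_y/s^u_y$ at each $u'\ne u$. Under any member of $\Gamma_\epsilon(Q)$, the point $u$ costs at most $1$. By Lemma 2(i) and (15), the other points of $\mathcal Z$ cost at most $2K^2/M\le1$ in total. The points outside $\mathcal Z$ cost at most $1$.

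Thus $V_L\le3$. Since $K=m^{k-1}$, equation (16) gives the claimed bound. ∎
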